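# NP-completeness of Pulling Blocks into Storage with Gravity, Unlimited Strength, and No Fixed Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study pulling-block puzzles with gravity on a rectangular board where all blocks are movable and start at rest. For an agent of unlimited strength, with optional or forced pulls, we prove that moving the blocks onto given storage squares is NP-complete. For every strength, we also prove that every reachable configuration can be reached in polynomially many moves, even if we allow fixed blocks stacked up from the floor. Hence the PSPACE-hardness results of Ani et al. for pulling with gravity do not extend to these boards, for any strength or any of the usual goals, unless NP = PSPACE.

## 1 Introduction

Planning the motion of a robot that can rearrange its obstacles is hard in even very simple settings [Wil91]. Block puzzles on the square grid are the usual test of how simple those settings can be. Sokoban is PSPACE-complete [Cul98], and so is reaching a goal square by pushing one block at a time [ACD+22]. Both proofs build their gadgets from immovable walls. For pushing, the walls are now known to be unnecessary [DL25, MIT25].

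This paper asks whether walls are necessary when the agent *pulls* blocks and the blocks are subject to *gravity*. This model is due to Ani et al. [AAD+20]. In one move, the agent steps to an adjacent empty square and may drag along a contiguous line of movable blocks directly behind it. The movable blocks then fall as far as they can. The agent does not fall. Figure 1 shows a move.

```
. # . . .         . . . . .
. # # @ .   -->   . # # . @
# # # . #         # # # # #
```
**Figure 1:** The agent (@) steps right and pulls two blocks. Column 2 loses a block and column 4 gains one.

The variants are determined by four choices.

1. **Optional/forced pulls:** In Pull?, the agent decides how many blocks to pull. In Pull!, it always pulls as many as it can.
2. **Strength:** At most $k$ blocks can be pulled at once, where $k=*$ means no limit.
3. **Fixed blocks:** Pull-$k$FG allows immovable blocks, and Pull-$k$G does not. The G stands for gravity.
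4. **Goal:** In *reachability*, the agent must get to a given square. In *storage*, blocks must cover a given set of squares. In *reconfiguration*, the blocks are distinguishable and each has its own destination.

The board is a rectangle given square by square. We always assume that the movable blocks start at rest, each on the floor or on another block. We call a board ***grounded*** if every fixed block stands on the floor or on another fixed block. In particular, boards without fixed blocks are grounded.

Ani et al. proved that reachability in Pull?-$k$FG and Pull!-$k$FG is PSPACE-complete for all strengths, except that for Pull?-1FG they proved NP-hardness. Their second open problem asks what happens without fixed blocks. Their third asks whether PSPACE-hardness persists for storage and reconfiguration.

Table 1 gives our answers for the variants with gravity. On grounded boards every variant lies in NP, so their results cannot be extended to such boards unless NP = PSPACE. This bound is tight for storage with unlimited strength. For reachability, for reconfiguration, and for bounded strength, we prove only the upper bound.

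| Goal | Strength | Fixed blocks | Our result | Previous best |
|---|---|---|---|---|
| storage | $*$ | none | NP-complete [§3] | in PSPACE |
| storage | $*$ | grounded | NP-complete [§3] | in PSPACE |
| storage | $k\ge1$ | none or grounded | in NP [§2] | in PSPACE |
| reachability | $k\ge1$ or $*$ | none or grounded | in NP [§2] | in PSPACE |
| reconfiguration | $k\ge1$ or $*$ | none or grounded | in NP [§2] | in PSPACE |

**Table 1:** Results with gravity. Each row holds for both optional and forced pulls.

Earlier hardness results for pulling without fixed blocks do not involve gravity. Ritt [Rit10] proved NP-hardness of reachability at strength 1, and Temprano [Tem16] treated restricted pulling directions. With fixed blocks, Pereira, Ritt, and Buriol [PRB16] proved that storage is PSPACE-complete. These reductions lay out gadgets and corridors in two dimensions. With gravity and no fixed blocks, corridors collapse, and an arrangement of identical blocks is just a sequence of column heights. We know of no earlier hardness result in this setting.

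Our proofs use some familiar ideas. Restricted versions of the gravity puzzles Jelly no Puzzle and Hanano are placed in NP by eliminating back-and-forth motion; see [CY26]. Here rows of blocks can ride on one another, and we eliminate such motion using the closure of height functions under minimum and maximum, as in [Pro02]. The quantities counted in our reduction are those that define the dominance order on integer partitions [Bry73].

In Section 2, we describe moves in terms of column heights and prove the upper bound. In Section 3, we reduce from 3-Partition to prove the lower bound.

## 2 Pulling Blocks with Gravity on Grounded Boards is in NP

In this section, we fix a grounded board with $W$ columns, $H$ rows, and $N=WH$ squares. The strength is arbitrary, and pulls may be optional or forced.

### 2.1 Pulls and Column Heights

The blocks in column $x$ always fill rows $1,\dots,h(x)$ for some *height* $h(x)$, with the fixed blocks lowest. Vertical steps do not change the arrangement. A downward step has no block behind it, and any blocks lifted by an upward step drop back. From now on, *pull* means a horizontal step that moves at least one block.

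Suppose the agent steps from $(x,y)$ to $(x+1,y)$ and pulls the blocks of row $y$ in columns $i,\dots,x-1$. This requires

$$\max\{h(x),h(x+1)\}<y\le\min\{h(i),\dots,h(x-1)\}. \tag{1}$$

Once the blocks have fallen, $h(i)$ has decreased by one, $h(x)$ has increased by one, and no other height has changed. Leftward pulls are the mirror image.

We call $i$ the ***source***, $x$ the ***sink***, and $y$ the ***level*** of the pull. We say that the pull ***spans*** columns $i,\dots,x-1$. In terms of the heights before the pull, it *takes from row* $h(i)$ and *lands in row* $h(x)+1$. By (1), $h(x)+1\le y\le h(i)$.

A ***run*** is a maximal horizontal segment of blocks, fixed or movable. A pull is a ***fall*** if it lands lower than the row it takes from. In any other pull no block changes rows, and the pulled blocks afterward form a run of their own, since $(i,y)$ and $(x+1,y)$ hold no block. Such a pull is a ***slide*** if it moves an entire run, and a ***split*** otherwise.

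**Lemma 2.1.** *Any sequence of moves contains at most $4NH$ falls and splits in total.*

*Proof.* The sum of the row numbers of all blocks is at most $NH$. Falls decrease it and other moves preserve it, so there are at most $NH$ falls.

The number of runs lies between $0$ and $N$. A slide preserves it, and a split increases it by one. A fall vacates one square and fills another, so it decreases the number by at most two. Thus there are at most $N+2NH$ splits. ∎

### 2.2 Slides

Cut a sequence of moves at its falls and splits, and call the pieces ***epochs***. During an epoch, each run keeps its blocks, its row, and its place in the left-to-right order of that row.

Each run above row 1 rests on a single run, its ***parent***, which also stays the same during the epoch. Indeed, when a run slides, its old and new squares together form a segment supported by the unchanged row below. When its parent slides, the one square that the parent vacates has nothing on it.

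A column is *full* if its height is $H$. The agent's ***room*** is the maximal interval of non-full columns containing the agent. Each side of the room is bounded by a side of the board or by a run in row $H$, which we call a ***gate***. The agent cannot pass a gate, so the gates are the same runs throughout the epoch. A run is ***tied*** if it is a gate or an ancestor of a gate, and ***free*** otherwise.

**Lemma 2.2.** *An epoch contains at most $2N$ slides of tied runs.*

*Proof.* There are at most $2H$ tied runs. The left gate and each of its ancestors always cover a column to the left of the agent, so they cannot slide left. Symmetrically, the right gate and its ancestors cannot slide right. Each tied run therefore slides at most $W$ times. ∎

Cut each epoch at these slides, and call the pieces ***phases***. In a phase, the room is constant and every pull slides a free run.

**Lemma 2.3.** *Every phase can be replaced by a sequence of moves with at most $NW+1$ pulls that leaves the agent and each individual block in the same final position.*

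*Proof.* Let $I$ be the interval of columns in the room that have no full neighbor. The agent can walk between any two empty squares in the columns of $I$ by going up to row $H$, across, and down. This pulls nothing, even when pulls are forced.

A run next to the agent that covers a full column also covers the nearest full column on that side, so it is tied. Hence a free run that is about to slide covers no full column. By maximality of runs, it covers no neighbor of a full column either. The sink of the slide lies between two non-full columns. Thus every slide of the phase has its sink and all its spanned columns in $I$, and columns outside $I$ never change.

Let the slides of the phase be $\sigma_1,\dots,\sigma_{\ell+1}$. We may assume $\ell\ge1$. Let $P^t$ be the vector listing the leftmost column of every run after the first $t$ slides. Call an integer vector *valid* if

- every run lies on the board,
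- consecutive runs in a row are in their given order, with at least one empty square between them, and
- every run above row 1 lies within the columns of its parent.

Each condition bounds a coordinate or a difference of two coordinates. Valid vectors are therefore closed under coordinatewise minimum $\wedge$ and maximum $\vee$. Put $Z=P^0\wedge P^\ell$, and for $0\le t\le\ell$ define the valid vectors

$$A^t=(P^0\wedge\dots\wedge P^t)\vee Z,\qquad C^t=(P^t\wedge\dots\wedge P^\ell)\vee Z.$$

They satisfy

$$P^0=A^0\ge A^1\ge\dots\ge A^\ell=Z=C^0\le C^1\le\dots\le C^\ell=P^\ell .$$

The vectors $P^{t-1}$ and $P^t$ differ by one in a single coordinate. So if $A^{t-1}\ne A^t$, then this step moves the same run as $\sigma_t$, from the same position to the same position. The same holds if $C^{t-1}\ne C^t$. Deleting repetitions leaves $\|P^0-P^\ell\|_1\le NW$ steps from $P^0$ to $P^\ell$, each a copy of some $\sigma_t$ with $t\le\ell$.

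We claim that an agent in $I$ can perform each step and return to $I$. By symmetry, suppose the step copies $\sigma_t$ and moves a run in row $y$ from columns $[i,x-1]$ to $[i+1,x]$. Validity before and after the step gives $h(i)=y$, $h(x)=y-1$, and $h(x+1)<y$. Column $x+1$ exists because $\sigma_t$ used it. The run is movable and within the agent's strength because $\sigma_t$ moved it. Pulling a whole run is also allowed when pulls are forced. Since $x\in I$, the agent can walk to $(x,y)$ and make the slide.

The agent is now in column $x+1$. If $x+1\notin I$, then column $x+2$ is full. In the original phase, the agent returned to $I$ between $\sigma_t$ and $\sigma_{t+1}$, so it stepped from column $x+1$ to column $x$ in some row without pulling. Whether this is possible depends only on $h(x)$ and on columns $x+1$ and $x+2$. In both sequences $h(x)=y$, and the other two columns lie outside $I$. The same step is therefore available, which proves the claim.

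Now follow the original phase until just before $\sigma_1$, perform the new steps, walk to the square where $\sigma_{\ell+1}$ begins, and finish as in the original phase. The positions of the runs determine the positions of all individual blocks, so the outcome is the same. ∎

### 2.3 Proof of Membership in NP

**Theorem 2.4.** *Consider pulling with gravity on a grounded board with $N$ squares, with any strength and with optional or forced pulls. Every reachable configuration of the agent and the distinguishable blocks can be reached in $O(N^5)$ moves.*

*Proof.* By Lemmas 2.1 and 2.2, a sequence of moves has at most $(4NH+1)(2N+1)$ phases. After applying Lemma 2.3 to each, it has at most $(4NH+1)(2N+1)(NW+2)=O(N^4)$ pulls. Between consecutive pulls the blocks stay in place, so the agent need not visit any square twice. ∎

**Corollary 2.5.** *For $k\ge1$ and $k=*$, reachability, storage, and reconfiguration are in NP for Pull?-$k$G and Pull!-$k$G. The same holds for Pull?-$k$FG and Pull!-$k$FG on grounded boards.*

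## 3 Storage in Pull?-∗G and Pull!-∗G is NP-complete

In this section, we prove the matching lower bound. Our boards have exactly as many blocks as storage squares, and the storage squares in each column form a stack starting at the floor. The goal thus prescribes a *target height* for every column.

Say that a pull ***crosses*** $u$ if it takes from row $u$ or higher and lands below row $u$. Such a pull decreases the number of blocks in rows $\ge u$ by one, and every other move preserves that number. The target therefore fixes, for each $u$, how many pulls cross $u$. Our gadgets interact through these *budgets*. A choice gadget lets the agent save many crossings at one row in exchange for one extra crossing at each of many rows.

### 3.1 3-Partition

An instance of 3-Partition consists of positive integers $s_1\ge\dots\ge s_n$ and $\beta$, where $n=3m$, $\sum_j s_j=m\beta$, and $\beta/4<s_j<\beta/2$. The question is whether the numbers can be distributed among $m$ *bins* so that each bin has sum $\beta$. This problem is NP-complete even when the numbers are written in unary [GJ79].

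Given an instance, set

$$M=2mn,\qquad \Lambda=(M+1)^2,\qquad E=3M+2,$$

$$e_v=E-2v\quad(0\le v\le M),\qquad \alpha_g=2ng\quad(1\le g\le m).$$

Note that $\alpha_g\le M$ and $e_v\ge M+2$. We subtract $\Lambda s_1$ from all row numbers and heights, so heights can be negative. We write $t^+=\max\{t,0\}$.

### 3.2 3-Partition Gadgets in Pulling Blocks

From left to right, the board consists of a *reservoir* and *valleys* $0,1,\dots,M$. Before each valley, and after the last one, is a single column of height $E+3$ called a *spire*. The top row is $E+4$, and the agent starts there.

**Valley gadgets.** Valley $v$ has three columns $p_v,q_v,r_v$, from left to right. Their target heights are $(e_v+1,e_v,e_v)$.

- For even $v$, the valley is a ***buffer***, with initial heights $(0,0,e_v)$. We set $a_v=0$.
- For odd $v$, the valley is a ***choice gadget***. Write $v=2((j-1)m+g)-1$ with $1\le j\le n$ and $1\le g\le m$. This gadget represents putting number $j$ into bin $g$. Its initial heights are $(-w_v,a_v,e_v)$, where
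$$a_v=\alpha_g,\qquad w_v=\Lambda s_j-a_v>0.$$

The choice gadgets for numbers $1,\dots,j$ are exactly those with $v\le2jm$. Figure 2 shows both kinds of valley.

```
          # . . . # . . . #
          # o . . # . . . #
   e_v    # o o # # . . . #
          # o o # # o . . #
          # o o # # o o # #   e_(v+1)
          # o o # # o o # #
   a_v    # o # # # o o # #
          # o # # # o o # #
     0    # o # # # # # # #
          # o # # # # # # #
          # o # # # # # # #
  -w_v    # # # # # # # # #
            p q r   p q r
```
**Figure 2:** A choice gadget and the following buffer, not to scale. Storage squares that start empty are marked o.

**Budgets.** Let $f_j=e_{2(j-1)m+1}$ be the largest $e_v$ among the choice gadgets for number $j$. For $u\ge1$, define

$$B^0_u=\sum_{\substack{v\text{ odd}\\ u\le a_v+1}}(w_v+u-1)\;+\sum_{v:\;u\le e_v+1}(u-1-a_v)^+, \tag{2}$$

$$B_u=B^0_u+\#\{j: 2\le u\le f_j+1\}-\Lambda\beta\cdot\#\{g: u=\alpha_g+1\}. \tag{3}$$

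In particular, $B_1=\sum_{v\text{ odd}}w_v$, and $B_u=0$ for $u\ge E+2$.

**Reservoir gadget.** The reservoir supplies the blocks, and its target sets the budgets. Let $F$ be the number of storage squares in the valleys that start empty, and let $F_y$ be the number of these in row $y$. Put

$$\Delta_y=F_y+B_y-B_{y+1}\quad(1\le y\le E+1),\qquad c=F+2\max_y|\Delta_y|+1.$$

Initially the reservoir has $c$ columns of each height $0,1,\dots,E+1$, in nondecreasing order. For $1\le y\le E+1$, its row $y$ thus has $c(E+2-y)$ blocks, aligned to the right. In the target, this row has $c(E+2-y)-\Delta_y$ blocks, again aligned to the right, and rows $y\le0$ remain full. By the choice of $c$, these lengths are positive and decrease from row $0$ to row $E+1$, so they define target heights. Each spire's target is its initial height.

Over the whole board, the target has $\Delta_y-F_y=B_y-B_{y+1}$ fewer blocks in row $y$ than the initial arrangement, for $1\le y\le E+1$. Higher rows are unchanged. Summing over rows gives:

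$$\text{for every }u\ge1,\text{ the target has exactly }B_u\text{ fewer blocks in rows}\ge u. \tag{4}$$

In rows $\le0$, the target has $\sum w_v=B_1$ more blocks. The number of storage squares therefore equals the number of blocks. The board has size polynomial in $n$ and $s_1$, and it can be constructed in polynomial time.

### 3.3 From a Partition to a Solution

**Lemma 3.1.** *If the 3-Partition instance has a solution, then the target can be reached with forced pulls of unlimited strength.*

*Proof.* The agent travels through the empty top row and descends into the sink of each pull, so it makes no unintended pulls. *Select* the $n$ choice gadgets that correspond to the partition.

First, for each selected $v$, pull rightward at level 1 with sink $p_{v+1}$. Both $p_{v+1}$ and $q_{v+1}$ have height $0$, so this is legal. The pulled run covers a spire, $r_v$, and $q_v$. It ends there because $h(p_v)<0$, so the source is $q_v$. This pull crosses exactly the rows $u$ with $2\le u\le a_v$. Afterward $q_v$ has height $z_v$, where $z_v=a_v-1$ for selected $v$ and $z_v=a_v$ for all other $v$.

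Every remaining pull is a *delivery*, meaning a rightward pull whose run extends into the reservoir. The source of a delivery at level $y\ge1$ is the leftmost reservoir column of height at least $y$. Lowering that column keeps the reservoir sorted. There will be $F<c$ deliveries, so every height $0,\dots,E+1$ stays present in the reservoir. A delivery at level $y$ therefore takes from row $y$.

For $v=0,1,\dots,M$ in turn, do the following.

1. If $v$ is odd, raise $p_v$ from $-w_v$ to $z_v$ by deliveries at level $z_v+1$.
2. Raise $p_v$ to $e_v+1$, filling each row $y$ by a delivery at level $y$.
3. Raise $q_v$ from $z_v$ to $e_v$ by deliveries at level $e_v+1$.

In each case the sink and its right neighbor are lower than the level. The level is at most $e_v+1$, and all columns of earlier valleys have height at least $e_v+2$. In Step 3, $p_v$ has height $e_v+1$. So each pull satisfies (1) and its run reaches the reservoir. At the end, all valleys are at their targets.

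Step 2 crosses nothing. For $u\ge1$, the number of pulls crossing $u$ in Steps 1 and 3 is given by (2) with $z_v$ in place of $a_v$. Compare a selected gadget $v$ for number $j$, including its initial pull, with its contribution to $B^0_u$:

- For $2\le u\le a_v$, the initial pull adds one crossing.
- For $a_v+1\le u\le e_v+1$, Step 3 adds one crossing.
- For $u=a_v+1$, Step 1 saves $w_v+a_v=\Lambda s_j$ crossings.

Nothing else changes. Let $v(j)$ be the selected gadget for number $j$. Since each bin has sum $\beta$, the number of pulls crossing $u$ is

$$B^0_u+\#\{j:2\le u\le e_{v(j)}+1\}-\Lambda\beta\cdot\#\{g:u=\alpha_g+1\}.$$

This equals $B_u-1$ if $u$ lies in one of the disjoint intervals $(e_{v(j)}+1,\,f_j+1]$, and $B_u$ otherwise. For each $u$ in these intervals, change Step 2 of valley $0$ so that row $u-1$ of $p_0$ is filled by a delivery at level $u$. This is legal, and it adds one crossing of $u$ and no others.

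Now exactly $B_u$ pulls cross each $u\ge1$. By (4), each row $y\ge1$ holds as many blocks as in the target. The valleys and spires are at their targets, and the reservoir is sorted with nonnegative heights. Hence the reservoir is at its target too. ∎

### 3.4 From a Solution to a Partition

Now fix any sequence of moves that reaches the target, allowing optional pulls. We show that it pays essentially the same costs as the strategy above.

**Lemma 3.2.** *The solution has the following properties.*

*(a) Exactly $B_u$ pulls cross $u$, for every $u\ge1$.*

*(b) No spire is ever a source or a sink. Every pull with sink $p_v$ is rightward, and every pull with sink $r_v$ is leftward.*

*(c) Every pull has level at least 1. In particular, no pull spans a column of height at most $0$, and no nonnegative height becomes negative.*

*Proof.* Part (a) follows from (4).

For (b), consider the first pull whose source or sink is a spire. No pull lands above the row it takes from, so until then all other columns have height at most $E+1$. The sink is not a spire, since no column is higher than a spire. Thus the source is a spire and the pull crosses $E+3$, contradicting $B_{E+3}=0$. A leftward pull with sink $p_v$, or a rightward pull with sink $r_v$, would by (1) need a level above the adjacent spire, which is impossible.

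For (c), initially no two adjacent columns both have negative height. While this holds, (1) forces every pull to have level at least 1. Its source is then left with nonnegative height, so the property persists. ∎

The top block of $q_v$ could be set aside in the next valley and fetched back later. To account for this, we track

$$\mu_v=\max\{h(q_v),h(p_{v+1})\}\quad(v<M),\qquad \mu_M=h(q_M).$$

Initially $\mu_v=a_v<e_v-1$, and at the end $\mu_v=e_v$. Call valley $v$ ***open*** until $\mu_v$ first reaches $e_v-1$. The pull that achieves this value still counts as being made while $v$ is open.

**Lemma 3.3.** *No pull made while $v$ is open has $r_v$ as its source or sink.*

*Proof.* Let $R$ be the set of columns to the right of $r_v$, excluding spires. Initially they are all lower than $e_v$. The first pull that raises one of them to $e_v$ must have its source at or to the left of $r_v$. It therefore has sink $p_{v+1}$ or spans $p_{v+1}$, and either case requires $h(p_{v+1})\ge e_v-1$ beforehand. So every pull made while $v$ is open leaves all columns of $R$ lower than $e_v$.

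Suppose the first pull with source or sink $r_v$ is made while $v$ is open. If $r_v$ is the sink, then by Lemma 3.2(b) the source lies in $R$ and is higher than $e_v$, which is impossible.

So $r_v$ is the source, and afterward all columns of $R\cup\{r_v\}$ are lower than $e_v$. None of them can reach $e_v$ again. The first pull to achieve this would have its source to the left of $r_v$, so it would be rightward. Its sink could not be $r_v$, by Lemma 3.2(b), and it could not span $r_v$ at a level of $e_v$ or more. This contradicts the target height of $r_v$. ∎

**Lemma 3.4.** *A pull that increases $\mu_v$ while $v$ is open has sink $q_v$, has level greater than $e_v$, and requires $h(p_v)>e_v$.*

*Proof.* The sink is $q_v$ or $p_{v+1}$. By Lemmas 3.2(b) and 3.3, the source is neither $r_v$ nor a spire.

A pull with sink $p_{v+1}$ is rightward, so it spans $q_v$ and lands no higher than $h(q_v)$. A leftward pull with sink $q_v$ spans $p_{v+1}$ and lands no higher than $h(p_{v+1})$; for $v=M$ there is no such pull. Neither kind increases $\mu_v$.

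The pull is therefore rightward with sink $q_v$. By (1), its level $y$ satisfies $e_v=h(r_v)<y\le h(p_v)$. ∎

**Lemma 3.5.** *There are integers $z_v\le a_v$, with $z_v=0$ for even $v$, such that:*

*(a) for odd $v$ and $1\le u\le z_v+1$, at least $w_v$ pulls with sink $p_v$ cross $u$;*

*(b) for all $v$ and $1\le u\le e_v$, at least $(u-1-z_v)^+$ pulls with sink $q_v$ cross $u$.*

*Proof.* Part (b) holds whenever $z_v$ is a value taken by $\mu_v$ while $v$ is open. Indeed, for each $y$ with $z_v<y\le u-1\le e_v-1$, some pull then raises $\mu_v$ to $y$ while $v$ is open. By Lemma 3.4, that pull has sink $q_v$, lands in row $y$, and takes from above row $e_v$. It therefore crosses $u$. This settles even $v$, for which $\mu_v$ starts at $0$.

Let $v$ be odd. Consider the period from the start through the pull that first raises $p_v$ to height $0$. Before each pull of this period, $h(p_v)<0$. By Lemma 3.4, $\mu_v$ does not increase, so $v$ stays open and

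$$h(p_{v+1})\le\mu_v\le a_v<e_{v+1}.$$

Lemma 3.4 applied to $v+1$ now shows that $\mu_{v+1}$ does not increase from $0$. By Lemma 3.2(c), $q_{v+1}$ has height exactly $0$ throughout the period.

Consequently, no pull of the period spans $p_v$ or $q_{v+1}$, and none has sink $q_{v+1}$. No leftward pull has sink $p_v$. Neither $r_v$ nor a spire is a source or sink. So any pull that changes $h(q_v)$ or $h(p_{v+1})$ has these two columns as its source and sink, with the source strictly higher.

The difference $h(q_v)-h(p_{v+1})$ starts at the even number $a_v>0$, and each such pull moves it by two toward zero. It stays nonnegative, so $\mu_v=h(q_v)$ throughout the period. Let $z_v$ be this value at the end of the period. Then (b) holds, and $h(q_v)\ge z_v$ throughout.

The $w_v$ pulls that raise $p_v$ from $-w_v$ to $0$ are rightward. By (1), they have level at least $z_v+1$. They land in rows $\le0$, which proves (a). ∎

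**Lemma 3.6.** *If the target can be reached with optional pulls, then the 3-Partition instance has a solution.*

*Proof.* Put $\delta_v=a_v-z_v\ge0$, and call a choice gadget *selected* if $\delta_v\ge1$. We use two families of budgets.

*High rows limit the number of selected gadgets.* Fix $j$, and let $u=e_{2jm}\ge M+2$. Valleys $v\le2jm$ have $e_v\ge u$, and all others have $e_v+1<u$. Lemma 3.2(a), Lemma 3.5(b), and (3) give

$$\sum_{v\le2jm}(u-1-z_v)\;\le\;B_u\;=\;\sum_{v\le2jm}(u-1-a_v)+j.$$

Hence

$$\sum_{v\le2jm}\delta_v\le j\qquad(1\le j\le n). \tag{5}$$

In particular, every $\delta_v$ is at most $n$.

*Low rows force every bin to be filled.* Fix $g$, let $u=\alpha_g+1$, and let $X_g$ be the set of selected gadgets for bin $g$. A gadget with $a_v>\alpha_g$ has $z_v\ge\alpha_g+2n-n\ge\alpha_g$. So Lemma 3.5(a) applies to every gadget with $a_v\ge\alpha_g$ that is not in $X_g$, and

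$$B_u\ge\sum_{v:\,a_v\ge\alpha_g}w_v-\sum_{v\in X_g}w_v.$$

Apart from the terms $w_v$, each of the $M+1$ valleys contributes at most $u-1\le M$ to (2). Therefore

$$B_u\le\sum_{v:\,a_v\ge\alpha_g}w_v+M(M+1)+n-\Lambda\beta.$$

Since $M(M+1)+n<\Lambda$, we get $\sum_{v\in X_g}w_v>\Lambda(\beta-1)$. A gadget for number $j$ has $w_v\le\Lambda s_j$. Thus the numbers represented in $X_g$ sum to at least $\beta$.

*Extracting a partition.* One number might be represented in several sets $X_g$, so we reassign the numbers. List the selected gadgets from left to right. By (5) there are at most $n$ of them, and the $t$-th represents a number $j\ge t$, for which $s_j\le s_t$. Put $s_t$ into the bin of the $t$-th selected gadget.

Each number is now used at most once, and each bin has sum at least $\beta$. The numbers are positive and total $m\beta$. So all of them are used, and each bin has sum exactly $\beta$. ∎

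### 3.5 Proof of NP-completeness

**Theorem 3.7.** *Storage in Pull?-$*$G and in Pull!-$*$G is NP-complete. Hardness holds even when the top row is empty and there are exactly as many blocks as storage squares.*

*Proof.* Membership in NP is Corollary 2.5. For hardness, apply the construction of Section 3.2 to a unary instance of 3-Partition. If a partition exists, Lemma 3.1 gives a solution with forced pulls, which is also a solution with optional pulls. If a solution exists under either rule, Lemma 3.6 gives a partition. ∎

**Corollary 3.8.** *With optional or forced pulls, storage is NP-complete for Pull-$*$FG on grounded boards, and for Pull-$k$G when $k$ is part of the input.*

*Proof.* The bound of Theorem 2.4 does not depend on $k$, so both problems are in NP. The boards of Theorem 3.7 are grounded, and a strength equal to the board's width is the same as unlimited strength. ∎

## 4 Open Problems

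1. Is reachability on grounded boards in P, or is it NP-complete? Our reduction needs a separate budget for many rows, and we do not know how to impose these with a single goal square.
2. Is storage in Pull-$k$G NP-hard for some constant $k$? Our deliveries pull runs that stretch across much of the board.
3. Is reconfiguration NP-hard on grounded boards? In our reduction, the final position of an individual block depends on the partition.
4. Does Theorem 2.4 remain true, with a larger exponent, if a constant number of fixed blocks may be placed anywhere?
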